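# Reweighting Pays for Search and for Learning: Minimax Prompt Complexity of In-Context Posterior Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ prompt examples are reweighted to approximate the posterior of a $p$-dimensional latent given $m$ query observations, the prompt must both supply the atoms and reveal the likelihood. The known lower bound for arbitrary weights, $n\gtrsim m^{p/2}$, accounts only for the atoms. We determine the minimax Wasserstein error of reweighting over $\beta$-Hölder context maps, up to constants and with no logarithmic gap, for all $n,m,p\ge1$ and $\beta\ge1$. The posterior can be resolved at its own scale if and only if
$$n\gg m^{\max\{p/2,\;1+p/(2\beta)\}}.$$
We also find the minimax errors of unrestricted procedures and of keys placed before or after the query. The learning lower bound holds even for sequentially designed prompts. This settles the comparison between the two mechanisms: interpolation resolves the posterior with a prompt of smaller order exactly when $p(\beta-1)>2\beta$. Below that boundary, reweighting is optimal to leading constant at the resolution threshold. Above it, we identify the leading constant of its error.

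## 1 Introduction

A prompt can be turned into a posterior over a continuous latent in two ways. *Reweighting* puts a probability vector on the prompt latents. *Interpolation* fits the context map from latents to observation laws and applies Bayes' rule to the fit.

The main theorem of [1] (Theorem 3.3 there) limits reweighting. Let $L_m=\frac p2\log m+O_P(1)$ be the divergence of the posterior from the prior, and let $s_0\le s\le L_m/4$. If $n\le e^{L_m-2s}$, then with probability at least $1-e^{-s}$ every reweighting has $W_1$ error at least $c\sqrt{s/m}$. The same paper shows that $n/\log n\gg(m\log m)^{1+p/(2\beta)}$ suffices for interpolation when $1\le\beta\le2$. Its matching result for reweighting assumes that the context is known, and it has no lower bound for interpolation. It therefore leaves the regime $p(\beta-1)<2\beta$ open. We determine both errors when the context must be learned.

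**Three lengths.** The answer depends on the posterior width, the regression bandwidth and the regression error:
$$\sigma=m^{-1/2},\qquad h=n^{-1/(2\beta+p)},\qquad r=h^\beta=(nh^p)^{-1/2}.$$
Define the *learning error* $\mathcal E_{n,m}=r\,\phi_p(h/\sigma)$, where $\phi_p(t)=1$ for $t\ge1$ and, for $t\le1$,
$$\phi_1(t)=\sqrt t,\qquad \phi_2(t)=t\sqrt{\log(e/t)},\qquad \phi_p(t)=t\quad(p\ge3).\tag{1}$$
A posterior narrower than $h$ experiences the regression error as a translation by $r$. A wider posterior meets many independent errors, which partly cancel under transport. The factor $\phi_p$ measures this cancellation.

| Support of the output | Minimax $W_1$ error | Error is $o(\sigma)$ if and only if |
|---|---|---|
| Prompt latents (Thm. 3.1) | $\mathcal E_{n,m}+n^{-1/p}$ | $n\gg m^{\max\{p/2,\,1+p/(2\beta)\}}$ |
| $N$ keys placed before the query (Thm. 4.1) | $\mathcal E_{n,m}+N^{-1/p}$ | $n\gg m^{1+p/(2\beta)}$ and $N\gg m^{p/2}$ |
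| $N$ keys placed after the query (Thm. 4.1) | $\mathcal E_{n,m}+\sigma N^{-1/p}$ | $n\gg m^{1+p/(2\beta)}$ and $N\to\infty$ |
| Unrestricted (Thms. 5.1–5.2) | $\mathcal E_{n,m}$ | $n\gg m^{1+p/(2\beta)}$ |

Table 1: Every rate is two-sided, uniformly in $n$, $m$ and $N$.

**Contributions.**

(i) *The exact rate for arbitrary weights.* Theorem 3.1 gives the error at every prompt and query length. Throughout the open regime, its threshold exceeds that of [1] by a power of $m$. For a known context, Proposition 3.2 replaces the factor $\sqrt s$ by $e^{s/p}$ and gives the limit law at the threshold.

(ii) *A lower bound for every mechanism.* Theorem 5.2 uses reparametrizations of the latent space, which the query cannot identify however long it is. It shows that the amplification of $r$ by $\sqrt m$ in total variation, which [1] suggested might be improvable, is unavoidable.

(iii) *A matching construction.* Theorem 5.1 removes the logarithms and the restriction $\beta\le2$ from the interpolation bound, and it attains the additional gain $\phi_p$ in $W_1$.

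**Related work.** The model, the two mechanisms and the classification of key placements come from [1]. The $e^{\mathrm{KL}}$ sample size for importance sampling is due to Chatterjee and Diaconis [4]. Coste and Goldman [6] find the Wasserstein rate of importance sampling for a fixed known target in dimension at least three. Reygner and Touboul [12] study optimal nearest-neighbour weights. These weights, the constant in (3) and the random-key argument in Appendix D belong to classical quantization theory [9]. Here the target both concentrates and depends on an unknown function.

The regression rate $r$ is classical [14], and transformers can attain it in context [5]. Stuart and Teckentrup [13] bound posterior error by surrogate error, and Frazier et al. [8] give sufficient budgets for simulation-based inference. At fixed $m$, our exponents agree with those of smooth density estimation in Wasserstein distance [10].

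The proofs adapt three further ideas. Fourier smoothing for $W_1$ follows Bobkov and Ledoux [3]. The stopped multiscale test function goes back to Ajtai, Komlós and Tusnády [2]. Hypercubes of perturbations of the identity are used for invertible regression by Okuno and Imaizumi [11].

## 2 Setup

Observations come from a regular minimal exponential family
$$P_e(dy)=\exp\{e^\top T(y)-A(e)\}\,H(dy),\qquad e\in\mathbb R^k.$$
Fix compact convex sets $\mathcal K\subset\operatorname{int}\mathcal K'$ inside its open natural parameter space. A *context* is a map $\eta:\mathcal X\to\mathcal K$, with mean map $\mu=\nabla A\circ\eta$.

The *prompt* consists of $n$ independent pairs with $x_i\sim\bar\pi$ and $y_i\sim P_{\eta(x_i)}$. The *query* consists of $m$ independent draws from $P_{\eta(x_0)}$ at a fresh, hidden $x_0\sim\bar\pi$. Let $\bar T$ be the average of $T$ over the query. For a field $\tilde\eta$ and a width $\tau$, put
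$$\Pi^\tau[\tilde\eta](dx)\propto\exp\{\tau^{-2}(\tilde\eta(x)^\top\bar T-A(\tilde\eta(x)))\}\,\bar\pi(dx).$$
The target posterior is $\Pi_m=\Pi^\sigma[\eta]$.

**Assumption 2.1.** *The space $(\mathcal X,d)$ is a convex body in $\mathbb R^p$ or a closed connected smooth Riemannian $p$-manifold. The prior has a positive Lipschitz density $\bar p$ with respect to volume $\nu$. For fixed $\beta\ge1$ and $B_0,b_0>0$, the context class is*
$$\Theta=\{\eta:\mathcal X\to\mathcal K:\ \|\eta\|_\beta\le B_0,\ \ |\eta(x)-\eta(x')|\ge b_0\,d(x,x')\ \text{for all }x,x'\}.$$
*It contains a $\|\cdot\|_\beta$-neighbourhood of some $C^\infty$ context $\eta_*$.*

Here $\|\cdot\|_\beta$ is the Hölder norm in a fixed finite atlas, meaning $C^{\beta-1,1}$ for integer $\beta$. The last condition holds whenever a smooth context satisfies the constraints with room to spare. The interpolation results of [1] additionally impose a $C^2$ bound. If that bound is retained, the relevant case below is $\beta=2$.

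A *procedure* maps the prompt and query to a probability measure $\hat\alpha$. It may use $\bar\pi$ and $\Theta$, but not $\eta$. Define
$$\mathcal R_{\rm all}=\inf_{\hat\alpha}\sup_{\eta\in\Theta}\mathbb E\,W_1(\hat\alpha,\Pi_m).$$
Define $\mathcal R_{\rm TV}$ in the same way for total variation. Define $\mathcal R_{\rm rew}$ as the $W_1$ risk when $\hat\alpha$ must be supported on $\{x_1,\dots,x_n\}$.

Constants $c,C$, and those implicit in $\asymp$, depend only on the fixed objects above. We write $\Pi f=\int f\,d\Pi$, and $a\gg b$ means $a/b\to\infty$. We often use $r\le h$ and $\min(1,t)\le\phi_p(t)\le1$.

### 2.1 Running system

Take $\mathcal X=[0,1]^p$ and $Y\mid x\sim\mathcal N(\eta(x),I)$, where $\eta$ is an unknown warp near $\eta_*(x)=x$ and $\beta=2$. For $p=1,2,3$, the bound of [1] requires $m^{1/2},m,m^{3/2}$ examples. The true thresholds are $m^{5/4},m^{3/2},m^{7/4}$, for both mechanisms. They also tie at $p=4$, and they separate for $p\ge5$.

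## 3 Reweighting: the Minimax Rate

**Theorem 3.1 (Minimax error, arbitrary weights).** *Under Assumption 2.1, for all $n,m\ge1$,*
$$\mathcal R_{\rm rew}\asymp n^{-1/p}+\mathcal E_{n,m}.\tag{2}$$
*Consequently $\sqrt m\,\mathcal R_{\rm rew}\to0$ if and only if $n\gg m^{\max\{p/2,\,1+p/(2\beta)\}}$. If $p(\beta-1)>2\beta$, then as $n\to\infty$, uniformly in $m$,*
$$n^{1/p}\,\mathcal R_{\rm rew}\longrightarrow\frac{\Gamma(1+1/p)}{v_p^{1/p}}\int\bar p^{\,1-1/p}\,d\nu,\tag{3}$$
*where $v_p$ is the volume of the Euclidean unit ball.*

*Proof sketch.* Moving posterior mass to the prompt latents costs order $n^{-1/p}$ on average. Theorem 5.2 supplies the second lower bound. For the upper bound, form the estimate of Theorem 5.1 and give each prompt latent the estimated mass of its Voronoi cell. The full proof is in Appendix D. □

For a known context, the search term can be described more precisely. Let $W^*(\Pi)$ be the smallest $W_1$ distance from $\Pi$ to a probability measure on the prompt latents.

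**Proposition 3.2 (Known context).** *Fix an interior point $x_0$.*

*(a) Assume only that $\Pi(B(x_0,t_0))\ge\frac12$ and that $\bar\pi(B(x,t))\le C_\pi t^p$ for $x\in B(x_0,t_0)$ and $t\le t_0$. Then for all $n$ and all $t\le t_0$,*
$$\mathbb P\{W^*(\Pi)<t/4\}\le4C_\pi nt^p.$$

*(b) Let $\eta\in\Theta$ have the Bernstein–von Mises property at $x_0$: in normal coordinates, for some query-measurable $\hat x_m$, the posterior law of $\sqrt m(X-\hat x_m)$ tends to $\mathcal N(0,G^{-1})$ in total variation, in probability. Put $a_n=(n\bar p(x_0))^{1/p}$. If $n,m\to\infty$ and $a_n/\sqrt m\to\lambda\in[0,\infty)$, then*
$$a_nW^*(\Pi_m)\ \Rightarrow\ \int\operatorname{dist}(\lambda v,\mathcal P)\,\mathcal N(0,G^{-1})(dv),$$
*where $\mathcal P$ is a unit-rate Poisson process on $\mathbb R^p$. (Proof: Appendix D.)*

*Remark 3.3 (Comparison under the earlier hypotheses).* In the setting of [1, Theorem 3.3], part (a) applies to $\Pi_m$, and $e^{L_m}\le Cm^{p/2}$, on query events of probability tending to one. For $s\le L_m/4$ and $n\le e^{L_m-2s}$, take $t=ce^{s/p}/\sqrt m$, which tends to zero. With conditional probability at least $1-e^{-s}$, every reweighting then has error at least $c'e^{s/p}/\sqrt m$.

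## 4 Key Placement

Let $\mathcal R_{\rm pre}$ be the minimax $W_1$ risk of procedures supported on at most $N$ keys, chosen from the prompt data before the query is seen. Keys may lie anywhere in $\mathcal X$. Let $\mathcal R_{\rm post}$ allow the keys to depend on the query too. Weights are unrestricted in both cases.

**Theorem 4.1 (Joint cost of examples and keys).** *Under Assumption 2.1, for all $n,m,N\ge1$,*
$$\mathcal R_{\rm pre}\asymp\mathcal E_{n,m}+N^{-1/p},\qquad \mathcal R_{\rm post}\asymp\mathcal E_{n,m}+\sigma N^{-1/p}.$$
*(Proof: Appendix D.)*

Once the prompt is long enough, error $\varepsilon\sigma$ therefore takes order $\varepsilon^{-p}$ post-query keys, independently of $m$.

## 5 Interpolation: Matching Upper and Lower Bounds

Partition $\mathcal X$ into cells at scale $h$, as specified in Appendix A. Let $\mathsf P$ be the $L^2(\bar\pi)$ projection onto functions that are polynomials of degree less than $\beta$ in a chart on each cell. Write $\mathsf P(x,x')$ for its kernel, and set
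$$\hat\mu(x)=\frac1n\sum_{i=1}^n\mathsf P(x,x_i)T(y_i),\qquad \hat\eta(x)=\arg\max_{e\in\mathcal K'}\{e^\top\hat\mu(x)-A(e)\},\qquad \hat\Pi=\Pi^{\max(\sigma,r)}[\hat\eta].$$
This is the plug-in posterior, tempered when the regression error exceeds the posterior width.

**Theorem 5.1 (Upper bound).** *Under Assumption 2.1, for all $n,m\ge1$ and $\eta\in\Theta$, conditionally on any $x_0$,*
$$\mathbb E\,W_1(\hat\Pi,\Pi_m)\le C\mathcal E_{n,m},\qquad \mathbb E\|\hat\Pi-\Pi_m\|_{\rm TV}\le C\min(1,\sqrt m\,r).$$
*(Proof: Appendix B.)*

**Theorem 5.2 (Lower bound for every mechanism).** *Under Assumption 2.1, for all $n,m\ge1$,*
$$\mathcal R_{\rm all}\ge c\,\mathcal E_{n,m},\qquad \mathcal R_{\rm TV}\ge c\min(1,\sqrt m\,r).$$
*Both bounds remain valid if the procedure chooses each prompt latent using the earlier prompt responses, before seeing the query.*

*Proof sketch.* Consider contexts $\eta_*\circ\chi$ with $\chi$ near the identity. Their query laws all dominate a fixed multiple of one common law, uniformly in $m$. Under that law, only the prompt carries information about $\chi$, and it must misjudge a fixed fraction of the local displacements. When $\sigma\ll h$, one wrong displacement translates the posterior. Otherwise, a Lipschitz test function collects the errors within the posterior bulk. In dimension two it must collect them at all scales between $h$ and $\sigma$. The full proof is in Appendix C. □

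### 5.1 The crossover

**Corollary 5.3.** *Under Assumption 2.1:*

*(a) Each of $\sqrt m\,\mathcal R_{\rm all}\to0$ and $\mathcal R_{\rm TV}\to0$ is equivalent to $n\gg m^{1+p/(2\beta)}$. This threshold is of smaller order than that of reweighting if and only if $p(\beta-1)>2\beta$.*

*(b) If $p(\beta-1)<2\beta$, $n\to\infty$ and $n=O(m^{\beta+p/2})$, then $\mathcal R_{\rm rew}/\mathcal R_{\rm all}\to1$. This range includes $n\asymp m^{1+p/(2\beta)}$.*

*(c) For $p\le2$, $\mathcal R_{\rm rew}\asymp\mathcal R_{\rm all}$ for all $n,m$. For $p\ge3$ and fixed $m$, their ratio diverges as $n\to\infty$. (Proof: Appendix D.)*

Thus the critical dimension is $2\beta/(\beta-1)$ at posterior-scale accuracy, and $2$ at very high accuracy.

## 6 Discussion

The exponent $p/2$ governs in-context reweighting only when search costs at least as much as learning. In lower dimension the prompt hits the posterior bulk long before it reveals which atoms lie there.

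The learning bound is a worst case over a Hölder class, and parametric context families can be easier. The construction uses $\beta$ and the prior. The optimal reweighting uses Voronoi masses, and we make no claim that plain softmax weights or trained transformers attain its rate. Prompts selected after seeing the query are outside these results.

## A Conventions and Localization

We have $\bar\pi(B(x,t))\le Ct^p$ for all $t$, and $\bar\pi(B(x,t))\ge ct^p$ for $t\le\max(1,\operatorname{diam}\mathcal X)$. A *partition at scale* $t\le1$ is the Voronoi partition of a maximal $c_1t$-separated set, with $c_1$ fixed small enough that every cell lies well within a chart. In that chart, the cell contains and is contained in Euclidean balls of radius comparable to $t$. Gradients of Lipschitz functions are understood almost everywhere.

On $\mathcal K'$ we have $cI\preceq\nabla^2A\preceq CI$ and $\mathbb Ee^{c|T|}\le C$. Hence $\sqrt m(\bar T-\mu(x_0))$ has uniformly bounded moments of every order. The Bregman divergence $D_A(e',e)=\mathrm{KL}(P_e\|P_{e'})$ is comparable to $|e-e'|^2$.

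**Lemma A.1 (Localization without a uniform error bound).** *Fix $\eta\in\Theta$, $x_0$, $\bar T$ and $\tau\le1$. Suppose $\tilde\eta:\mathcal X\to\mathcal K'$ satisfies $|\tilde\eta-\eta|\le C_0\tau z$ for a bounded measurable $z\ge0$. Put $a=\min\{1/2,b_0/(4C_0)\}$ and*
$$u=\frac{d(\cdot,x_0)}\tau,\qquad \xi=\frac{\bar T-\mu(x_0)}\tau,\qquad M=1+|\xi|+u+z,$$
$$I=\tau^{-p}\int e^{z-au}\,d\bar\pi,\qquad \Lambda=1+|\xi|^2+\log^2(e+I).$$
*Then $\Pi^\tau[\tilde\eta](M^q)\le C_q\Lambda^q$ for every $q\ge1$, with constants also depending on $C_0$.*

*Proof.* Let $v=(\tilde\eta-\eta(x_0))/\tau$. Up to an additive constant, the logit is
$$\ell=v^\top\xi-\tau^{-2}D_A(\tilde\eta,\eta(x_0)).\tag{4}$$
Thus $-C|v|^2-|\xi|^2\le\ell\le C|\xi|^2-c|v|^2$, while $b_0u-C_0z\le|v|\le Cu+C_0z$. Using $c|v|^2\ge|v|/(2C_0)-C$, we obtain
$$\ell+a(u+z)\le C(1+|\xi|^2)+z-au.$$
Therefore
$$\int e^{\ell+a(u+z)}d\bar\pi\le e^{C(1+|\xi|^2)}\tau^pI.\tag{5}$$
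The average of $e^z$ on $B(x_0,\tau)$ is at most $CI$. By Markov's inequality, $z\le\log(2CI)$ on half the prior mass of this ball, and there $\ell\ge-C\Lambda$. So the normalizer is at least $c\tau^pe^{-C\Lambda}$. Dividing (5) by it gives $\Pi^\tau[\tilde\eta](e^{a(u+z)})\le e^{C\Lambda}$. Integrating the resulting tail bound proves the claim. □

**Lemma A.2 (The true posterior).** *Take $\tau=\sigma$, $\tilde\eta=\eta$ and $z=0$. Write $M_0=1+|\xi|+u$ and $w=d\Pi_m/d\bar\pi$. Then*
$$\Pi_m(M_0^q)\le C_q(1+|\xi|)^{2q},\qquad \int e^\ell d\bar\pi\le e^{C(1+|\xi|^2)}\sigma^p,$$
$$\sigma|\nabla\log w|\le CM_0,\qquad \sigma^pw\le C_q(1+|\xi|)^{2(q+p)}M_0^{-q}.$$

*Proof.* Here $I\le C$, so the first line follows from Lemma A.1 and (5). The gradient bound follows from $\nabla\ell=m(\nabla\eta)^\top(\bar T-\mu)$. On $B(x,\sigma/M_0(x))$, both $M_0$ and $w$ are therefore comparable to their values at $x$. Integrating over this ball gives $\sigma^pw(x)M_0(x)^q\le C_q\Pi_m(M_0^{q+p})$. □

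## B Proof of the Upper Bound

Fix $x_0$. Write $\Delta=\hat\eta-\eta$ and $F=\nabla^2A\circ\eta$.

**Lemma B.1 (Regression estimates).** *We have $\mathbb E\hat\mu=\mathsf P\mu$ and $\|\mathsf P\mu-\mu\|_\infty\le Cr$. For each coordinate $j$ and each $g\in L^2(\bar\pi)$,*
$$\operatorname{Var}\int g\hat\mu_j\,d\bar\pi\le\frac Cn\int|g|^2d\bar\pi.\tag{6}$$
*For a sufficiently small constant $c_0$, the function $z=c_0|\hat\mu-\mu|/r$ satisfies*
$$\sup_x\mathbb Ee^{z(x)}\le C,\qquad |\Delta|\le Crz,\qquad |\Delta-F^{-1}(\hat\mu-\mu)|\le Cr^2z^2.\tag{7}$$

*Proof.* The kernel vanishes unless its arguments share a cell. Equivalence of norms on polynomials, after rescaling the cell, gives $|\mathsf P(x,x')|\le Ch^{-p}$. So $\mathsf P$ is bounded on $L^\infty$, and Taylor approximation gives the bias bound. Inequality (6) follows from $\int g\hat\mu_j\,d\bar\pi=n^{-1}\sum_i(\mathsf Pg)(x_i)T_j(y_i)$.

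Put $Z=c\,\mathsf P(x,x_1)T_j(y_1)/(nr)$. It vanishes unless $x_1$ lies in the cell of $x$, and $|Z|\le Ccr|T(y_1)|$. For small $c$,
$$\log\mathbb Ee^{\pm(Z-\mathbb EZ)}\le\mathbb E[Z^2e^{|Z|}]\le Cr^2h^p=C/n.$$
Independence, the bias bound and Hölder's inequality over coordinates give the exponential moment in (7).

By strong convexity, the map taking $\hat\mu(x)$ to $\hat\eta(x)$ is globally Lipschitz. It equals $(\nabla A)^{-1}$ on a fixed neighbourhood of $\nabla A(\mathcal K)$. The remaining bounds follow from Taylor's theorem for small errors and the Lipschitz bound for large ones. □

**Lemma B.2 (Cancellation).** *Suppose $\delta=h/\sigma\le1$ and let $u=d(\cdot,x_0)/\sigma$. Let $\mathcal F$ consist of the Lipschitz functions with $|\Psi|+\sigma|\nabla\Psi|\le(1+u)^{-p-1}$. Then*
$$\mathbb E\sup_{\Psi\in\mathcal F}\Big|\sigma^{-p}\int\Psi\,(\hat\mu_j-\mu_j)\,d\bar\pi\Big|\le Cr\phi_p(\delta).$$

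*Proof.* The bias $\mathsf P\mu_j-\mu_j$ has mean zero on each cell at scale $h$. On such a cell, $\Psi$ oscillates by at most $C\delta(1+u)^{-p-1}$. Since $\int(1+u)^{-p-1}d\bar\pi\le C\sigma^p$, the bias contributes at most $Cr\delta$.

For the centred part, take a partition at scale $\sigma$. The values of $(1+u)^{-p-1}$ at its centres have bounded sum. It therefore suffices to treat one cell and test functions bounded by $C$ with Lipschitz constant $C/\sigma$.

Dilate the chart by $1/\sigma$. Let $\zeta$ be the image of $\sigma^{-p}(\hat\mu_j-\mathsf P\mu_j)\bar\pi$, restricted to the cell. By Lemma B.1, its variation and Fourier transform satisfy
$$\mathbb E|\zeta|(\mathbb R^p)\le Cr,\qquad \mathbb E|\widehat\zeta(\omega)|^2\le\frac C{n\sigma^p}=Cr^2\delta^p.$$
Each rescaled test function extends to a function $g$ on $\mathbb R^p$ with $\operatorname{Lip}(g)+\|g\|_{H^1}\le C$. Convolve $g$ with $\mathcal N(0,\delta^2I)$ and apply Cauchy–Schwarz in Fourier space:
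$$|\zeta(g)|\le C\delta|\zeta|(\mathbb R^p)+C\Big(\int\frac{|\widehat\zeta(\omega)|^2e^{-\delta^2|\omega|^2}}{1+|\omega|^2}\,d\omega\Big)^{1/2}.$$
The right side does not depend on $g$. The integral of $e^{-\delta^2|\omega|^2}/(1+|\omega|^2)$ is at most a constant times $1$, $\log(e/\delta)$ or $\delta^{2-p}$, for $p=1$, $p=2$ or $p\ge3$ respectively. Taking expectations gives the three cases of (1). □

*Proof of Theorem 5.1.* We apply Lemma A.1 with $\tau=\max(\sigma,r)$ and $z$ from (7). Then $\mathbb EI\le C$, so all moments of $\Lambda$ are bounded.

*Step 1 (the case $r>\sigma$).* By Lemmas A.1 and A.2, both $\hat\Pi$ and $\Pi_m$ have expected first moment about $x_0$ at most $Cr$. Here $\mathcal E_{n,m}=r$, and the total variation bound is trivial.

*Step 2 (first derivative).* From now on $\epsilon=r/\sigma\le1$. For $t\in[0,1]$, let $\Pi^{(t)}=\Pi^\sigma[\eta+t\Delta]$, with logit $\ell_t$. Its derivatives in $t$ are
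$$\dot\ell_t=m\Delta^\top(\bar T-\nabla A(\eta+t\Delta)),\qquad \ddot\ell_t=-m\Delta^\top\nabla^2A(\eta+t\Delta)\Delta.$$
Hence $|\dot\ell_t|\le C\epsilon M^2$ and $|\ddot\ell_t|\le C\epsilon^2M^2$.

The first derivative of $\Pi^{(t)}f$ is $\operatorname{Cov}_t(f,\dot\ell_t)$. The second is $\operatorname{Cov}_t(f,\ddot\ell_t)$ plus the joint third central moment of $(f,\dot\ell_t,\dot\ell_t)$. For $|f|\le M$, Lemma A.1 bounds these derivatives by $C\epsilon\Lambda^3$ and $C\epsilon^2\Lambda^5$, uniformly in $t$ and $f$.

Taking indicators gives expected total variation at most $C\epsilon$. A 1-Lipschitz $f$ with $f(x_0)=0$ has $|f|\le\sigma M$, so Kantorovich duality gives $\mathbb EW_1\le Cr$. This finishes the case $h\ge\sigma$.

*Step 3 (the case $h<\sigma$).* The second derivative bound and the last inequality of (7) give, uniformly over these Lipschitz functions,
$$\hat\Pi f-\Pi_mf=\sigma^{-p}\int\Psi_f^\top(\hat\mu-\mu)\,d\bar\pi+O(\sigma\epsilon^2\Lambda^5),$$
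where
$$\Psi_f=\sigma^pw\;\frac{f-\Pi_mf}\sigma\;F^{-1}\frac{\bar T-\mu}\sigma.$$
The matrix $F^{-1}$ is Lipschitz. By Lemma A.2 and the product rule,
$$|\Psi_f|+\sigma|\nabla\Psi_f|\le C\sigma^pw\,(1+|\xi|)^2M_0^3\le C(1+|\xi|)^C(1+u)^{-p-1}.$$
Since $\xi$ is independent of the prompt, Lemma B.2 yields
$$\mathbb EW_1(\hat\Pi,\Pi_m)\le Cr\phi_p(h/\sigma)+Cr^2/\sigma.$$
Finally, $r/\sigma\le h/\sigma\le\phi_p(h/\sigma)$. □

## C Proof of the Lower Bound

Fix an interior chart, scaled to contain $[-2,3]^p$, and let $U=[0,1]^p$. In this appendix, cubes and balls are Euclidean and $\bar p$ is the density in these coordinates. The coordinate distance and $d$ are comparable.

### C.1 Reduction to separation

Let $\psi\in C^{\lceil\beta\rceil+1}(\mathbb R^p)$ be supported in $U$. For a dyadic cube $Q=x_Q+l_QU$, put $\psi_Q=|Q|^{-1/2}\psi((\cdot-x_Q)/l_Q)$. Choose dyadic lengths
$$1\ge l_0\ge l_1>\dots>l_J\ge c_2h.$$
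Let $\mathcal Q$ contain all dyadic subcubes of $U$ with sides $l_1,\dots,l_J$. Call the dyadic subcubes of side $l_0$ *blocks*. The function $\psi$ and the lengths are specified later.

**The contexts.** For $\theta\in[-1,1]^{\mathcal Q}$ and a small constant $\kappa>0$, define
$$\vartheta_\theta=\frac\kappa{\sqrt n}\sum_{Q\in\mathcal Q}\theta_Q\psi_Q,\qquad \chi_\theta(x)=x+\vartheta_\theta(x)e_1,\qquad \eta_\theta=\eta_*\circ\chi_\theta,$$
with $\chi_\theta$ the identity outside $U$. Summing geometric series over levels gives
$$\|\vartheta_\theta\|_\beta\le C\kappa n^{-1/2}l_J^{-\beta-p/2}\le C'\kappa,\qquad \|\vartheta_\theta\|_\infty\le C'\kappa r,\tag{8}$$
where $C'$ depends on $c_2$. For small $\kappa$, the map $\chi_\theta$ is a bijection of $U$ with Jacobian in $[\frac12,2]$. Smoothness of $\eta_*$ gives $\|\eta_\theta-\eta_*\|_\beta\le C\|\vartheta_\theta\|_\beta$, so $\eta_\theta\in\Theta$.

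**A common query law.** Put $\bar x=\chi_\theta(x_0)$. Its density on $U$ is bounded below. Given $\bar x$, the query has law $P_{\eta_*(\bar x)}^{\otimes m}$ for every $\theta$.

Let $\xi=\sqrt m(\bar T-\mu_*(\bar x))$, where $\mu_*=\nabla A\circ\eta_*$. The variable $\partial_1\eta_*(\bar x)^\top\xi$ has variance bounded below and fourth moment bounded above. By the Paley–Zygmund and Chebyshev inequalities, for suitable constants the event
$$|\xi|\le C,\qquad |\partial_1\eta_*(\bar x)^\top\xi|\ge c\tag{9}$$
has conditional probability bounded below, uniformly in $m$ and $\bar x\in U$.

Let $\mathbb Q$ draw $\bar x$ uniformly on $U$ and then draw the query conditioned on (9). For every $\theta$, the true law of $\bar x$ and the query dominates $c\mathbb Q$. It therefore suffices to bound the risk under $\mathbb Q$, which does not depend on $\theta$.

Let $\ell$ be the logit (4) for $\eta_*$, with base point $\bar x$ and width $\sigma$. The posterior under $\eta_\theta$ is $\Pi_\theta=Z_\theta^{-1}e^{\ell\circ\chi_\theta}\bar\pi$. On (9), Lemma A.2 applied to $\eta_\theta$ gives
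$$Z_\theta\le C\sigma^p,\qquad \Pi_\theta\,d(\cdot,\chi_\theta^{-1}\bar x)\le C\sigma.\tag{10}$$

For a block $S$, let $S^\circ$ be the concentric cube of half its side. For sign vectors, put
$$\operatorname{Ham}_S(\theta,\theta')=\frac1{J|S|}\sum_{Q\in\mathcal Q,\ Q\subset S}|Q|\,\mathbf 1\{\theta_Q\ne\theta'_Q\}\in[0,1].$$

**Lemma C.1 (Assouad reduction).** *Let the loss be $W_1$ or total variation, and let $\kappa$ be small. Suppose the distance between $\Pi_\theta$ and $\Pi_{\theta'}$ is at least $\mathfrak d$ whenever $\bar x\in S^\circ$, (9) holds, and the sign vectors $\theta,\theta'$ agree outside $S$ with $\operatorname{Ham}_S(\theta,\theta')\ge\frac16$. Then the minimax risk is at least $c\mathfrak d$, also for sequentially designed prompts.*

*Proof.* Let $\mathbb P_\theta$ be the law of the prompt, and let $\theta^Q$ be $\theta$ with one sign flipped. Let $N_Q$ count prompt latents in the interior of $Q$. The design rule does not depend on $\theta$, so the chain rule gives
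$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^Q})\le\frac{C\kappa^2\,\mathbb E_\theta N_Q}{n|Q|},\qquad \sum_Q\frac{|Q|}J\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^Q})\le C\kappa^2.$$
Draw $\theta$ uniformly from the sign vectors. Consider guesses $\hat\theta_Q$ based on the prompt, independent randomness and any signs other than $\theta_Q$. The two-point testing bound, Pinsker's inequality and Jensen's inequality give
$$\sum_Q\frac{|Q|}J\,\mathbb P(\hat\theta_Q\ne\theta_Q)\ge\frac12-C\kappa\ge\frac13.\tag{11}$$

Given a procedure, construct such guesses one block at a time. Draw from $\mathbb Q$ conditioned on $\bar x\in S^\circ$ and run the procedure. Among sign vectors agreeing with $\theta$ outside $S$, choose one whose posterior is closest to the output, and use its signs within $S$.

By (11), $\sum_S|S|\,\mathbb E\operatorname{Ham}_S(\hat\theta,\theta)\ge\frac13$. Hence $\sum_S|S|\,\mathbb P\{\operatorname{Ham}_S\ge\frac16\}\ge\frac16$. On each of these events, the triangle inequality forces loss at least $\mathfrak d/2$. The average risk under $\mathbb Q$ is thus at least $2^{-p}\mathfrak d/12$. □

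It remains to verify the separation hypothesis. We split the argument at $h=K\sigma$, for a large constant $K$ chosen next.

### C.2 Narrow posteriors: $h\ge K\sigma$

Take $J=1$ and $l_0=l_1\in(h/2,h]$. Choose a smooth $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac18,\frac78]^p$. Each block $S$ carries one sign, whose displacement amplitude is $\rho=\kappa(n|S|)^{-1/2}\asymp\kappa r$.

Vary $\theta_S=t$ over $[-1,1]$, holding the other signs fixed. Write $\Pi^{(t)}$ for the posterior and $\ell_t=\ell\circ\chi_\theta$. The chain rule gives
$$\partial_t\ell_t=v\,\partial_1\ell_t,\qquad v=\frac{\partial_t\vartheta_\theta}{1+\partial_1\vartheta_\theta}.$$
The function $v$ is supported in $S$, lies in $[0,2\rho]$, and equals $\rho$ on the plateau of $\psi_S$. Since $\rho\le h$ for small $\kappa$, we also have $|\partial_1v|\le C\rho/h$. For Lipschitz $f$, integration by parts yields
$$\frac d{dt}\Pi^{(t)}f=-\Pi^{(t)}(v\,\partial_1f)-\Pi^{(t)}\Big[(f-\Pi^{(t)}f)\,\frac{\partial_1(v\bar p)}{\bar p}\Big].\tag{12}$$

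Put $R=\rho+K\sigma/32$. On $U$, let $f$ be $e_1^\top(x-\bar x)$ clipped to $[-R,R]$. Extend it to $\mathcal X$ with the same bound and Lipschitz constant at most $C$. For small $\kappa$ we have $R\le h/16$, so $B(\bar x,R)$ lies in the plateau.

The point $\chi_\theta^{-1}\bar x$ is within $\rho$ of $\bar x$. By (10) and Markov's inequality, $\Pi^{(t)}(B(\bar x,R))\ge1-C/K$. Since $v\,\partial_1f\ge0$, it follows that $\Pi^{(t)}(v\,\partial_1f)\ge\rho(1-C/K)$. By (10) again, the last term of (12) has absolute value at most $C\sigma\rho/h\le C\rho/K$.

These constants do not depend on $K$. Fix $K$ so that (12) is at most $-\rho/2$. Integrating over $t$ gives $|\Pi^{(1)}f-\Pi^{(-1)}f|\ge\rho$. The two posteriors are therefore separated by $c\rho\asymp\mathcal E_{n,m}$ in $W_1$, and by $\rho/(2R)\ge c\min(1,r/\sigma)$ in total variation. Lemma C.1 finishes this case.

### C.3 A multiscale test function

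Compactly supported orthonormal wavelets of any prescribed finite smoothness exist on $\mathbb R$ [7]. Translate one by an integer and compress it by a power of two so that its support lies in $[0,1]$. After normalization, its dyadic copies are a subfamily of the original basis. Its $p$-fold tensor product is therefore a function $\psi$ for which the $\psi_Q$ are orthonormal. We use this $\psi$ from now on.

**Lemma C.2.** *Suppose $l_j^{1-p/2}$ has the same value $\gamma$ for $j=1,\dots,J$. Let $\varepsilon_Q\in\{0,\pm1\}$, for $Q\in\mathcal Q$ within a block $S$, satisfy $\sum|\varepsilon_Q||Q|\ge J|S|/6$. There is a function $V$ supported in $S$ with*
$$\|V\|_\infty\le Cl_1,\qquad \operatorname{Lip}(V)\le C\sqrt J,\qquad \int V\sum_Q\varepsilon_Q\psi_Q\,dx\ge\frac{\gamma J|S|}{12}.$$

*Proof.* Put $g_Q=l_Q|Q|^{1/2}\psi_Q=\gamma|Q|\psi_Q$. Then $|g_Q|\le Cl_Q$, $|\nabla g_Q|\le C$, $|\nabla^2g_Q|\le C/l_Q$ and $\int\nabla g_Q=0$.

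Let $Y_j$ be any combination of the $\nabla g_Q$ at level $j$ within $S$, with coefficients in $[-1,1]$. For $i\le j$, the field $Y_i$ oscillates by at most $Cl_j/l_i$ on a cube of level $j$, and $Y_j$ has mean zero there. So $|\int Y_i\cdot Y_j|\le C|S|l_j/l_i$. Summing gives
$$\Big\|\sum_{i\le j}Y_i\Big\|_2^2\le CJ|S|.\tag{13}$$

Start with $V_0=0$. At level $j$, keep a cube $Q$ if $\sup_Q|\nabla V_{j-1}|\le K_1\sqrt J$. Set $V_j=V_{j-1}+\sum\varepsilon_Qg_Q$, summed over the kept cubes of that level. By induction, $|\nabla V_j|\le K_1\sqrt J+C$.

On a cube of level $j$, the gradient $\nabla V_{j-1}$ oscillates by at most $C\sum_{i<j}l_j/l_i\le C$. For large $K_1$, its norm thus exceeds $K_1\sqrt J/2$ throughout every discarded cube. By (13), the discarded cubes at each level have total volume at most $C|S|/K_1^2\le|S|/12$.

Take $V=V_J$. Its supremum is at most $C\sum_jl_j\le Cl_1$. By orthonormality, the required integral equals $\gamma\sum_{\rm kept}|\varepsilon_Q||Q|\ge\gamma J|S|/12$. □

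### C.4 Wide posteriors: $h<K\sigma$

*Step 1 (the local likelihood).* On (9) we have $|\partial_1\ell(\bar x)|\ge c/\sigma$. On $B(\bar x,\sigma)$ we also have
$$|\ell|+\sigma|\nabla\ell|+\sigma^2|\nabla^2\ell|\le C.$$
Hence, on $B(\bar x,c_3\sigma)$ for some constant $c_3\le\frac12$, the function $g=\sigma\bar p\,\partial_1(e^\ell)$ satisfies $c\le|g|\le C$ and $\operatorname{Lip}(g)\le C/\sigma$. Choose a dyadic $l_0\asymp\sigma$ so that this ball contains both the block $S\ni\bar x$ and its neighbour $S'=S+l_0e_1$.

*Step 2 (choice of levels).* Let $l_*$ be the largest dyadic number at most $\min(h,l_0)$. Since $h<K\sigma$, we have $l_*\asymp h$. Choose the levels as follows.

- For total variation, or for $W_1$ with $p\ge3$, use the single length $l_*$.
- For $W_1$ with $p=1$, use the single length $l_0$.
- For $W_1$ with $p=2$, use all dyadic lengths from $l_0$ down to $l_*$, so that $J\asymp\log(e+\sigma/h)$.

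Lemma C.2 applies in each case. By (8), a small $\kappa$ ensures $\|\vartheta_\theta\|_\infty\le\sigma/2$.

*Step 3 (separation).* Let $\theta,\theta'$ be as in Lemma C.1. Take $V$ from Lemma C.2 with $\varepsilon_Q=(\theta'_Q-\theta_Q)/2$. Define
$$f=\frac V{g\sqrt J}-b\,\frac{\operatorname{dist}(\cdot,\mathbb R^p\setminus S')}{l_0},$$
where the first term is zero outside $S$, the second is zero outside $S'$, and $b$ is chosen so that $\Pi_\theta f=0$. Since $e^{\ell\circ\chi_\theta}\bar p\asymp1$ on $S\cup S'$, we have $|b|\le Cl_1$. Therefore $\|f\|_\infty\le Cl_1$ and $\operatorname{Lip}(f)\le C$.

The two unnormalized posterior densities agree outside $S$. Within $S$, Taylor's theorem and (8) give
$$(e^{\ell\circ\chi_{\theta'}}-e^{\ell\circ\chi_\theta})\,\bar p=(\vartheta_{\theta'}-\vartheta_\theta)\,\frac g\sigma+O\Big(\frac{\kappa^2r^2}{\sigma^2}\Big).$$
Because $\Pi_\theta f=0$, integrating the left side against $f$ gives exactly $Z_{\theta'}\Pi_{\theta'}f$. Lemma C.2, (10) and $|S|\asymp\sigma^p$ now yield
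$$\Pi_{\theta'}f-\Pi_\theta f\ge c\kappa\frac{\gamma\sqrt J}{\sigma\sqrt n}-C\kappa^2\frac{l_1r^2}{\sigma^2},\tag{14}$$
provided the right side is positive, as we check next.

*Step 4 (the rates).* For $W_1$, the identity $n^{-1/2}=rh^{p/2}$ shows that $\gamma\sqrt J/(\sigma\sqrt n)\asymp\mathcal E_{n,m}$ in all three dimension ranges. Also,
$$l_1r^2/\sigma^2\le Crh/\sigma\le C\mathcal E_{n,m}.$$
For small $\kappa$, (14) gives separation $c\kappa\mathcal E_{n,m}$.

For total variation, divide (14) by $2\|f\|_\infty\le Ch$. The resulting bound is $c\kappa r/\sigma-C\kappa^2r^2/\sigma^2$. Since $r/\sigma\le K$, this is at least $c'\kappa r/\sigma$ for small $\kappa$. Lemma C.1 completes the proof of Theorem 5.2. □

## D Proofs for Sections 3, 4 and 5.1

For a finite key set $\mathcal D$, let $D(x)=d(x,\mathcal D)$. For any probability measure $\Pi$,
$$\min_{\operatorname{supp}\alpha\subset\mathcal D}W_1(\alpha,\Pi)=\Pi D.\tag{15}$$
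Indeed, every coupling moves $x$ by at least $D(x)$, and the nearest-key map attains this. Let $\hat\alpha$ be the image of $\hat\Pi$ under that map. Since $D$ is 1-Lipschitz,
$$W_1(\hat\alpha,\Pi_m)\le\hat\Pi D+W_1(\hat\Pi,\Pi_m)\le\Pi_mD+2W_1(\hat\Pi,\Pi_m).\tag{16}$$
If the keys are independent of the query, averaging the posterior gives $\mathbb E\,\Pi_mD=\mathbb E\,\bar\pi D$. Moreover $\bar\pi D\ge cN^{-1/p}$ for any $N$ keys, because $N$ balls of radius $c'N^{-1/p}$ cover at most half the prior mass.

*Proof of Theorem 3.1.* The preceding observation and Theorem 5.2 give the lower bound in (2). For the prompt latents,
$$n^{1/p}\,\mathbb ED(x)=\int_0^\infty\big\{1-\bar\pi(B(x,tn^{-1/p}))\big\}^n\,dt.$$
The integrand is at most $e^{-ct^p}$. Theorem 5.1 and (16) therefore give the upper bound. More precisely,
$$\mathbb E\,\bar\pi D\le\mathcal R_{\rm rew}\le\mathbb E\,\bar\pi D+Cr.$$
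At interior points the integrand tends to $e^{-v_p\bar p(x)t^p}$. If $p(\beta-1)>2\beta$, then $r=o(n^{-1/p})$, and dominated convergence proves (3).

Finally,
$$\sqrt m\,r\min(1,\sqrt m\,r)\le\sqrt m\,\mathcal E_{n,m}\le\sqrt m\,r.\tag{17}$$
So $\sqrt m\,\mathcal E_{n,m}\to0$ exactly when $n\gg m^{1+p/(2\beta)}$. The search term requires $n\gg m^{p/2}$. □

*Proof of Proposition 3.2.* (a) The set $\{x\in B(x_0,t_0):D(x)<t\}$ has expected $\Pi$-mass at most $C_\pi nt^p$. If $\Pi D<t/4$, then $\Pi(D\ge t)<\frac14$, so this set has mass greater than $\frac14$. Apply Markov's inequality and (15).

(b) Lemma A.2 and the hypothesis show that $\sqrt m\,d(\hat x_m,x_0)$ and $m\,\Pi_m[d(\cdot,\hat x_m)^2]$ are tight. Given the query, the points $a_n(x_i-\hat x_m)$ form a binomial process whose intensity tends to one locally uniformly. This process converges to $\mathcal P$. Hence $v\mapsto a_nD(\hat x_m+v/a_n)$ converges in law to $\operatorname{dist}(\cdot,\mathcal P)$, uniformly on compact sets.

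The Bernstein–von Mises property now gives the stated convergence for the integral restricted to $\sqrt m\,d(X,\hat x_m)\le R$. The rest is $O_P(1/R)$, by the second moment bound and $D(X)\le D(\hat x_m)+d(X,\hat x_m)$. Let $R\to\infty$. □

*Proof of Theorem 4.1.* For pre-query keys, the lower bound follows as for Theorem 3.1. For the upper bound, apply (16) to a net of covering radius $CN^{-1/p}$.

For post-query keys, Lemma A.2 gives $w\le C\sigma^{-p}$ with probability at least $\frac12$. On that event, any $N$ balls of radius $c\sigma N^{-1/p}$ cover at most half the posterior mass. Together with (15) and Theorem 5.2, this proves the lower bound.

For the upper bound, choose $N$ keys minimizing $\hat\Pi D$. By (16), the error is at most $\inf_{|\mathcal D|\le N}\Pi_mD+2W_1(\hat\Pi,\Pi_m)$. To bound the infimum, use $x_0$ together with $N-1$ independent keys from the law $\varrho\propto(1+u)^{-p-1}\bar\pi$, where $u=d(\cdot,x_0)/\sigma$. For $t\le d(x,x_0)$,
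$$\varrho(B(x,t))\ge c(t/\sigma)^p(1+u(x))^{-p-1}.$$
Since $D(x)\le d(x,x_0)$, integrating its tail gives $\mathbb ED(x)\le C\sigma N^{-1/p}(1+u(x))^{1+1/p}$. Lemma A.2 and Theorem 5.1 finish the proof. □

*Proof of Corollary 5.3.* Part (a) follows from Theorems 3.1, 5.1 and 5.2, together with (17).

For (b), a union bound over a $t$-net gives $\mathbb P(\max D>2t)\le Ct^{-p}e^{-cnt^p}$ for the prompt latents. Moving the output of any procedure to the nearest prompt latents therefore shows
$$\mathcal R_{\rm all}\le\mathcal R_{\rm rew}\le\mathcal R_{\rm all}+C(\log n/n)^{1/p}\qquad(n\ge2).$$
In the stated range, $h\ge c\sigma$, so $\mathcal R_{\rm all}\asymp r$. The condition $p(\beta-1)<2\beta$ makes the last term $o(r)$.

For (c), $\phi_p$ is nondecreasing. If $p\le2$, then $\mathcal E_{n,m}\ge r\phi_p(h)\ge n^{-1/2}\ge n^{-1/p}$. If $p\ge3$ and $m$ is fixed, then $\mathcal E_{n,m}=O(n^{-(\beta+1)/(2\beta+p)})=o(n^{-1/p})$. □
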